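# Information bottleneck theory of redundant data: resampling, descent and critical growth

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear regression, the residual information needed to keep a fixed fraction $\mu$ of the relevant information eventually falls with the sample size $N$. We ask whether this descent can be predicted from the learning curve $I_N$, the information that $N$ samples carry about their generative model. For any Bayesian problem with conditionally iid samples and finite $I_N$, we show that a resampling algorithm keeps relevant information $I_m-2mI_N/N$ with residual information at most $mI_N/N$, for any $m$. We prove a dimension-free converse for generalized linear models with a Gaussian prior, bounded response variance and a moment condition. For unbounded learning curves, the condition $I_{\lceil N/I_N\rceil}/I_N\to1$ forces the optimal residual information to vanish at every $\mu<1$, and in these linear models it is also necessary. At a single level $\mu$, the critical growth rate of regular learning curves is $\exp\sqrt{2\ln(1/\mu)\ln N}$. Finally, among all problems with $I_N=\frac d2\ln(cN)+o(1)$, Gaussian linear regression in $d$ dimensions is asymptotically the most costly, including the leading constant.

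## 1 Redundancy and overfitting

A model $T$ fitted to data $S$ holds relevant information $I(T;W)$ about the generative process $W$ and residual information $I(T;S\mid W)$ about the particular sample. Ngampruetikorn and Schwab [1] proposed the second quantity as a measure of overfitting. Using the Gaussian solution of the information bottleneck (IB) [2, 3], they computed its minimum for linear regression at a fixed relevance level. This minimum first rises with sample size and then descends. They attributed the descent to redundancy between samples and left the general, quantitative role of redundancy open.

Redundancy is recorded in the learning curve, the information that $N$ samples carry about $W$. Suppose that we know this curve and nothing else about a problem. Can we tell whether the residual information will descend to zero? It is not obvious that we can. The IB frontier depends on an entire joint distribution, and information shared between random variables often cannot be isolated from the rest [4].

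The learning curve itself is well understood. It measures the complexity of a model class [5] and governs Bayesian prediction error [6, 7]. Residual information has been studied under the name of excess memorization. Brown et al. [8] found problems in which accurate learners must memorize much of their data. Feldman, Kornowski and Lyu [9] derived lower bounds from strong data processing inequalities. They matched these bounds up to logarithmic factors in three cluster problems, each with its own algorithm and rate of decay in $N$. We know of no earlier criterion for descent in terms of the learning curve.

Here we obtain such a criterion from two finite-sample inequalities. The first shows that redundancy can be exploited in every Bayesian problem with conditionally iid samples (Sec 2). The second shows that little more is possible in a class of linear models, which includes Gaussian process regression and logistic classification with bounded kernels (Sec 3). We then derive the descent criterion, the critical growth rate, and sharp results for logarithmic and power-law learning curves (Sec 4).

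### 1.1 Generative model

**Learning curve**—Let $W$ have a known prior, let $Z_1,Z_2,\dots$ be iid given $W$, and write $S_n=(Z_1,\dots,Z_n)$. All spaces are standard Borel and information is in nats. We define

$$I_n=I(S_n;W),\qquad \Delta_n=I_n-I_{n-1},$$

and assume only that $0<I_1<\infty$. If $S'_m$ consists of $m$ further samples, expanding $I_m=I(S'_m;S_n,W)$ by the chain rule gives

$$I(S'_m;S_n)=I_m-(I_{n+m}-I_n).\tag{1}$$

The case $m=1$ shows that $\Delta_n$ is nonincreasing. In particular $I_n\le nI_1$.

**Generalized linear models**—Our main converse concerns the following class, which we call GLMs. The vector $W$ has finitely or countably many iid $N(0,1)$ coordinates. A sample is a pair $(x,y)$. The input $x\in\ell^2$ is independent of $W$, and $\Sigma=\mathbb E\,xx^{\mathsf T}$ is nonzero with finite trace. By rotation invariance we take $\Sigma$ to be diagonal, with eigenvalues $\lambda_i$. Given $u=W\cdot x$, the response has density $e^{uy-b(u)}$ with respect to a fixed measure. We require finite constants $B,K$ such that

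$$0<b''\le B\ \text{ on }\mathbb R,\qquad \mathbb E\Big[\Big(\|x\|^2+\frac1{b''(W\cdot x)}\Big)xx^{\mathsf T}\Big]\preceq K\Sigma,\tag{2}$$

and we put $C=BK$. Three examples are:

- Regression with unit Gaussian noise and $\|x\|^2\le s$, for which $C=1+s$.
- The same regression with centered Gaussian inputs and $\operatorname{tr}\Sigma=s$. Here $\mathbb E\|x\|^2xx^{\mathsf T}=s\Sigma+2\Sigma^2$, so $C=1+3s$.
- Logistic classification with $\|x\|^2\le s$. Here $1/b''=2+2\cosh u$, so $C=(s+2+2e^{s/2})/4$.

After rescaling, the model of Ref [1] with Gaussian inputs is the second example, with $s$ the signal-to-noise ratio. Its constant $C$ does not depend on dimension or anisotropy.

### 1.2 Optimal residual information

An algorithm is any channel from $S_N$ to an output $T$. For $0<\mu<1$ we define

$$R_\mu(N)=\inf\{I(T;S_N\mid W):\ I(T;W)\ge\mu I_N\}.$$

This is finite, because finite quantizations of $S_N$ retain relevant information arbitrarily close to $I_N$. By *descent* we mean $R_\mu(N)\to0$ as $N\to\infty$.

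For supervised data $S_N=(X,Y)$ with inputs independent of $W$, Ref [1] treats the design $X$ as fixed. Averaging both informations over designs gives

$$R^X_\mu(N)=\inf\{I(T;Y\mid W,X):\ I(T;W\mid X)\ge\mu I_N\}.$$

Since $I(T;W\mid X)\ge I(T;W)$ and $I(T;Y\mid W,X)\le I(T;S_N\mid W)$, we have $R^X_\mu\le R_\mu$. We prove upper bounds for $R_\mu$ and, in GLMs, lower bounds for $R^X_\mu$. Both kinds of bound therefore hold under either convention.

## 2 Posterior predictive resampling

We consider an algorithm that replaces the training data with a synthetic data set, as Rubin proposed for disclosure control [10]. Fix integers $m\ge1$ and $0\le M<N$. The algorithm takes three steps.

1. Draw $n$ uniformly from $\{M+1,\dots,N\}$.
2. Draw $\tilde W$ from the posterior given $S_n$.
3. Draw a set $\tilde S$ of $m$ iid samples from the model $\tilde W$, and output $T=(n,\tilde S)$.

Let $g_n=I_{n+m}-I_n$, and define

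$$\bar g=\frac1{N-M}\sum_{n=M+1}^Ng_n,\qquad \rho=\frac1{N-M}\sum_{n=M+1}^Nn\,(g_{n-1}-g_n).$$

**Theorem 1**—*For every generative model, resampling satisfies*

$$I(T;S_N\mid W)\le\rho,\qquad I(T;W)\ge I_m-\bar g-\rho.\tag{3}$$

*When $M=0$, both $\rho$ and $\bar g$ are at most $mI_N/N$. Consequently*

$$R_\mu(N)\le\frac mN\,I_N\qquad\text{whenever}\qquad \frac{I_m}{I_N}-\frac{2m}N\ge\mu.\tag{4}$$

*Proof*—The index $n$ is independent of $(W,S_N)$ and is part of the output. We may therefore fix it and average at the end.

The pair $(\tilde S,S_n)$ has the same law as $(S'_m,S_n)$. Write $Z_{-j}$ for $S_n$ without $Z_j$. Equation (1) gives

$$I(\tilde S;S_n)=I_m-g_n,\qquad I(\tilde S;Z_j\mid Z_{-j})=g_{n-1}-g_n.$$

Next,

$$\begin{aligned}
I(\tilde S;S_n\mid W)&=\sum_{j=1}^nI(\tilde S;Z_j\mid W,S_{j-1})\le\sum_{j=1}^nI(\tilde S;Z_j\mid W,Z_{-j})\\
&\le\sum_{j=1}^nI(\tilde S;Z_j,W\mid Z_{-j})=\sum_{j=1}^nI(\tilde S;Z_j\mid Z_{-j}).
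\end{aligned}\tag{5}$$

The first inequality holds because the samples are independent given $W$. The last equality uses the Markov chain $W\leftrightarrow S_n\leftrightarrow\tilde S$. The residual information is thus at most $n(g_{n-1}-g_n)$. Subtracting it from $I(\tilde S;S_n)$ leaves the relevant information, and averaging over $n$ proves Eq (3).

For $M=0$, summation by parts and $g_n\le m\Delta_{n+1}$ yield

$$N\rho=\sum_{n=0}^{N-1}g_n-Ng_N\le mI_N.$$

Since $g_n$ is nonincreasing, also $N\bar g\le\sum_{n=0}^{N-1}g_n\le mI_N$. ∎

The first inequality in Eq (5) is the erasure bound of Raginsky et al. [11]. Conditional resampling is also the device behind the non-Shannon inequality of Zhang and Yeung [12]. Combining the two works here because, once $W$ is removed from the conditioning, every remaining term is a second difference of the learning curve.

*Downstream learning*—The number $g_n=I(S'_m;W\mid S_n)$ is the relative entropy between the laws of $(W,S_n,S'_m)$ and $(W,S_n,\tilde S)$. By Pinsker's inequality, for $M=0$ the laws of $(W,S_m)$ and $(W,\tilde S)$ are within $\sqrt{mI_N/2N}$ in total variation. Any learner that needs $m$ samples can therefore be run on $\tilde S$. Its expected loss, for losses in $[0,1]$, changes by at most this amount, and its residual information is at most $mI_N/N$.

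*Posterior sampling*—Equation (5) also applies when $n=N$ and the output is $\tilde W$ itself. Since $(\tilde W,S_N)$ has the law of $(W,S_N)$, we obtain

$$I(\tilde W;S_N\mid W)\le N\Delta_N,\qquad I(\tilde W;W)\ge I_N-N\Delta_N.\tag{6}$$

A posterior sample thus retains at least the intercept of the tangent to the learning curve, that is, its subextensive part.

## 3 Information cost of linear models

Theorem 1 cannot have a converse in every model. With noiseless labels, for example, $R^X_\mu=0$ whatever the learning curve. In GLMs, however, the learning curve also bounds the cost from below. Define

$$L(t)=\tfrac12\sum_i\ln(1+t\lambda_i).$$

**Theorem 2**—*In a GLM, $L(n/K)\le I_n\le L(Bn)$ for all $n$. For every algorithm on $N$ samples and every integer $m\ge1$,*

$$I(T;W\mid X)\le I_m+\frac{CN}m\,I(T;Y\mid W,X).$$

*Consequently*

$$R^X_\mu(N)\ge\frac m{CN}\,(\mu I_N-I_m).\tag{7}$$

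The proof is in Appendix A. Equations (4) and (7) describe the same trade-off. If a fraction $m/N$ of the data already holds the required share of the relevant information, then the residual cost is of order $(m/N)I_N$, up to a small change in that share.

*Worst-case models*—GLMs are therefore nearly the hardest problems with their learning curves. Take a GLM and $\varepsilon>0$ with $\mu+2\varepsilon<1$, and put

$$r=\frac C\varepsilon R^X_{\mu+2\varepsilon}(N)+\frac{I_N}N.$$

If $r\le\varepsilon I_N/2$, then *every* model with the same learning curve has $R_\mu(N)\le r$. To see this, let $m=\lfloor Nr/I_N\rfloor$. Then $m\geq 1$ and $CNR^X_{\mu+2\varepsilon}/m\le\varepsilon I_N$, so Eq (7) gives $I_m\ge(\mu+\varepsilon)I_N$. Also $2m/N\le\varepsilon$, so Eq (4) applies.

## 4 Large sample limit

We now fix the generative model and let $N\to\infty$. If $I_N$ is bounded, Eq (4) with a large fixed $m$ gives $R_\mu(N)=O(1/N)$. We assume from here on that $I_N\to\infty$, which holds in every GLM by Theorem 2.

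### 4.1 Descent criterion

**Theorem 3**—*Assume $I_N\to\infty$.*

*(a) If $I_{2N}/I_N\to1$, then $R_\mu(N)=o(I_N)$ for all $\mu<1$. Conversely, if a GLM has $R^X_\mu(N)=o(I_N)$ for all $\mu<1$, then $I_{2N}/I_N\to1$.*

*(b) If*

$$\frac{I_{\lceil N/I_N\rceil}}{I_N}\to1,\tag{8}$$

*then $R_\mu(N)\to0$ for all $\mu<1$. Conversely, if a GLM has $\sup_NR^X_\mu(N)<\infty$ for each $\mu<1$, then Eq (8) holds.*

The proof is in Appendix B. The theorem distinguishes two degrees of redundancy. Residual information becomes negligible *relative to* relevant information when half of the data is almost as informative as the whole. It *vanishes* when one sample in every $I_N$ is almost as informative as the whole. In a GLM, boundedness at every relevance level already implies descent at every level.

*Fast spectral decay*—Descent does not require the sample size to overtake the number of parameters. To give examples, let $F(v)=\#\{i:\lambda_i\ge e^{-v}\}$, so that

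$$2L(e^w)=\int_{-\infty}^\infty\frac{F(v)}{1+e^{v-w}}\,dv.\tag{9}$$

An infinite-dimensional GLM with $\lambda_i=\exp(-i^{1/p})$, $p>0$, has $F(v)=\lfloor v^p\rfloor$ for $v\geq0$. Theorem 2 then gives $I_N\sim(\ln N)^{p+1}/(2p+2)$. Taking $m=\lceil N^q\rceil$ in Eqs (4) and (7), with $q$ on either side of $\mu^{1/(p+1)}$, yields

$$R_\mu(N)=N^{\mu^{1/(p+1)}-1+o(1)}.$$

*Slow spectral decay*—Sublinear growth of $I_N$ is not enough for descent. A GLM with $\lambda_i\asymp i^{-1/\alpha}$, $0<\alpha<1$, has $I_N\asymp N^\alpha$. For every $\mu>0$, Eq (7) with $m=\lceil\varepsilon N\rceil$ and small $\varepsilon$ gives $\liminf R^X_\mu(N)/I_N>0$.

### 4.2 Critical growth

The boundary between these examples depends on the relevance level. Define

$$\theta_N=\frac{(\ln I_N)^2}{2\ln N}.$$

**Theorem 4**—*Assume $I_N\to\infty$ and fix $0<\mu<1$.*

*(a) In every model, $\liminf\theta_N<\ln(1/\mu)$ implies $\liminf R_\mu(N)=0$.*

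*(b) In every GLM, $\limsup\theta_N>\ln(1/\mu)$ implies $\limsup R^X_\mu(N)=\infty$.*

*(c) Suppose that the curve has the regular form $I_N\sim c(\ln N)^\beta e^{\sqrt{2\theta\ln N}}$, with $c,\theta>0$ and $\beta\in\mathbb R$. Then*

$$R_\mu(N)\le I_N^{\,1-\ln(1/\mu)/\theta+o(1)}.\tag{10}$$

*In a GLM, equality holds for both $R_\mu$ and $R^X_\mu$.*

The proof is in Appendix B.

*A transition in relevance*—Consider a GLM with $\lambda_i=\exp(-(\ln i)^2/2\theta)$. Here $F(v)=\lfloor e^{\sqrt{2\theta v}}\rfloor$ for $v\ge0$, and the integral in Eq (9) equals $\int_0^wF(v)\,dv+O(F(w))$. Theorem 2 gives

$$I_N\sim\sqrt{\frac{\ln N}{2\theta}}\;e^{\sqrt{2\theta\ln N}}.$$

This single problem has a critical relevance level $\mu_c=e^{-\theta}$. Any smaller fraction of the relevant information can be learned with vanishing overfitting. At any larger fraction, the overfitting of every algorithm diverges.

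### 4.3 Logarithmic learning curves

Under standard regularity conditions, smooth families with $d$ parameters have $I_N=\frac d2\ln(cN)+o(1)$ [6]. This expansion alone fixes the worst-case rate of descent and its constant.

**Theorem 5**—*Suppose that $I_N=\frac d2\ln(cN)+o(1)$ for real $c,d>0$, and fix $0<\mu<1$. Then*

$$R_\mu(N)\le(1+o(1))\,\frac d2\,(cN)^{\mu-1}.\tag{11}$$

*Equality holds, for both $R_\mu$ and $R^X_\mu$, in $d$-dimensional linear regression with a standard Gaussian prior, unit Gaussian noise and inputs $N(0,\Sigma)$, $\Sigma\succ0$. There $c=(\det\Sigma)^{1/d}$.*

The proof is in Appendix C. The descent found in Ref [1] is thus, at fixed dimension and large $N$, the slowest that its learning curve permits. The proof also shows that resampling attains the optimal cost in this limit.

### 4.4 Power-law learning curves

Power-law curves do not guarantee descent. They do guarantee that a definite fraction of the relevant information is available at proportional cost.

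**Theorem 6**—*Let $0<\alpha<1$. In every model with $I_N\sim cN^\alpha$, $c>0$,*

$$\limsup R_\mu(N)/I_N\le\alpha\qquad\text{for }\mu<1-\alpha.$$

*There is a model with such a learning curve in which $R_\mu(N)/I_N\to\infty$ for every $\mu>1-\alpha$.*

The proof is in Appendix D. A single posterior sample achieves the first bound, so the subextensive part in Eq (6) is asymptotically the most that can be guaranteed at proportional cost. The second statement concerns $R_\mu$ only, in which the inputs count as data.

## 5 Conclusion & Outlook

We have shown that the learning curve bounds the optimal residual information in every Bayesian problem with conditionally iid samples. In GLMs satisfying Eq (2), the bound has a converse with dimension-free constants. This confirms the explanation by redundancy proposed in Ref [1] and specifies how much redundancy descent needs. In these models sublinear growth of the available information is too weak, finite dimension is more than is required, and Eq (8) is the exact condition.

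Several questions remain. We have not addressed the number or location of peaks at intermediate sample sizes. For power-law curves we have not determined the worst-case constant in front of $I_N$ below $\mu=1-\alpha$. Finally, resampling uses the true prior, as the IB solution does, and need not be computationally efficient. It would be useful to know how much of Theorem 1 survives when the posterior is only approximate.

## A Information content of linear models

We prove Theorem 2 using two classical results.

- **Stam's inequality** [13]. A weakly differentiable density on $\mathbb R^k$ with finite second moment and finite Fisher information matrix $\mathcal J$ has entropy at least $\frac k2\ln(2\pi e)-\frac12\ln\det\mathcal J$. This is the usual trace form after a linear change of variables.
- **The Brascamp–Lieb inequality** [14]. If $V$ has density proportional to $e^{-U}$, with $U$ twice continuously differentiable and $\nabla^2U\succ0$, then $\operatorname{Cov}(V)\preceq\mathbb E(\nabla^2U(V))^{-1}$.

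Equation (12) below is a matrix-weighted form of a bound of Barnes and Özgür [15]. Equation (13) is Efroimovich's inequality (see Ref [16]). Spectral upper bounds on $I_n$ are familiar for Gaussian processes [17].

**Residual information**—Condition on $X$. Let $V$ be the projection of $W$ on the span of the inputs. It is a finite-dimensional standard Gaussian vector, and $(Y,T)$ depends on $W$ only through $V$. On this span $G=\sum_{j=1}^Nx_jx_j^{\mathsf T}$ is invertible. Define

$$\xi=\sum_jx_j\big(y_j-b'(V\cdot x_j)\big),\qquad\zeta=\mathbb E[\xi\mid T,V],\qquad J=\mathbb E\,\zeta\zeta^{\mathsf T}.$$

We have $\mathbb E[\xi\mid V]=0$. Since $b''\le B$, we also have $J\preceq\mathbb E\,\xi\xi^{\mathsf T}\preceq BG$ and

$$\ln\mathbb E[e^{a\cdot\xi}\mid V]\le\tfrac B2a^{\mathsf T}Ga\quad\text{for all }a.$$

The Donsker–Varadhan formula gives

$$D(P_{Y\mid T,V}\|P_{Y\mid V})\ge\sup_a\big(a\cdot\zeta-\tfrac B2a^{\mathsf T}Ga\big)=\frac{\zeta^{\mathsf T}G^{-1}\zeta}{2B}.$$

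Taking expectations,

$$\operatorname{tr}G^{-1}J\le2B\,I(T;Y\mid V).\tag{12}$$

**Relevant information**—The posterior density $p(v\mid Y)$ has logarithmic gradient $\xi-v$. Since $\mathbb E\|\xi-V\|<\infty$, Fubini's theorem shows that the mixture $p(v\mid T)$ has weak gradient $(\zeta-v)\,p(v\mid T)$. Its Fisher information matrix therefore has mean $\mathbf 1+J$, where $\mathbf 1$ is the identity. The cross terms vanish because $\mathbb E[\zeta\mid V]=0$. Stam's inequality and the concavity of $\ln\det$ give

$$I(T;V)\le\tfrac12\ln\det(\mathbf 1+J).\tag{13}$$

For $\tau>0$, the tangent to $\ln\det$ at $\mathbf 1+\tau G$ gives

$$\ln\det(\mathbf 1+J)\le\ln\det(\mathbf 1+\tau G)+\operatorname{tr}(\mathbf 1+\tau G)^{-1}(J-\tau G).$$

We bound the term containing $J$ using $(\mathbf 1+\tau G)^{-1}\preceq(\tau G)^{-1}$ and Eq (12), and then average over $X$. Hadamard's inequality in the eigenbasis of $\Sigma$, followed by Jensen's inequality, gives $\frac12\mathbb E\ln\det(\mathbf 1+\tau G)\le L(\tau N)$. Hence

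$$I(T;W\mid X)\le L(\tau N)-\frac12\mathbb E\operatorname{tr}\frac{\tau G}{\mathbf 1+\tau G}+\frac B\tau I(T;Y\mid W,X).\tag{14}$$

Taking $T=Y$ in Eq (13) and using $J\preceq BG$ also gives $I_N\le L(BN)$.

**Available information**—The coordinates of $W$ are independent, and a Gaussian maximizes entropy at fixed variance. Therefore

$$I_n\ge\sum_iI(W_i;S_n)\ge-\tfrac12\sum_i\ln\mathbb E\operatorname{Var}(W_i\mid S_n).\tag{15}$$

Let $e$ be the $i$th basis vector. On the span of $e,x_1,\dots,x_n$, the negative log posterior has Hessian $H=\mathbf 1+\sum_jb''_jx_jx_j^{\mathsf T}$, where $b''_j=b''(W\cdot x_j)$. For any scalars $c_j$,

$$e^{\mathsf T}H^{-1}e=\sup_a\,(2a\cdot e-a^{\mathsf T}Ha)\le\Big\|e-\sum_jc_jx_j\Big\|^2+\sum_j\frac{c_j^2}{b''_j}.$$

To check this, write $e=(e-\sum_jc_jx_j)+\sum_jc_jx_j$ and complete each square.

Choose $c_j=\gamma\,(e\cdot x_j)$ with $\gamma=1/(K+n\lambda_i)$. The vectors $c_jx_j$ are iid with mean $\gamma\lambda_ie$. The Brascamp–Lieb inequality and Eq (2) now give

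$$\mathbb E\operatorname{Var}(W_i\mid S_n)\le(1-\gamma n\lambda_i)^2+\gamma^2nK\lambda_i=\frac K{K+n\lambda_i}.$$

Substituting in Eq (15) proves $I_n\ge L(n/K)$.

Finally, set $\tau=m/(KN)$ in Eq (14), discard the trace term, and use $L(m/K)\le I_m$. This proves Theorem 2. ∎

## B Descent criterion and critical growth

**Proof of Theorem 3(a)**—If $I_{2N}/I_N\to1$, iteration and monotonicity give $I_{\lceil\varepsilon N\rceil}/I_N\to1$ for each $\varepsilon\in(0,1)$. For $2\varepsilon<1-\mu$, Eq (4) yields $\limsup R_\mu/I_N\le\varepsilon$, and $\varepsilon$ is arbitrary.

Conversely, Eq (7) gives $I_N\ge\mu I_{2N}-2CR^X_\mu(2N)=(\mu-o(1))I_{2N}$. Let $\mu\to1$. ∎

**Proof of Theorem 3(b)**—Assume Eq (8). Put $N'=\lceil N/I_N\rceil$ and $m=\lceil N'/I_{N'}\rceil$. Since $I_{N'}\sim I_N\to\infty$, we have $N'\to\infty$. Applying Eq (8) again gives $I_m\sim I_N$ and $m\to\infty$, so $m\sim N/I_N^2$. Equation (4) now yields $R_\mu(N)\le(1+o(1))/I_N\to0$.

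Conversely, suppose that a GLM has $R^X_\mu(N)\le A$ for all $N$, with $A>0$. Fix $\nu\in(0,\mu)$ and apply Eq (7) with

$$m=\Big\lceil\frac{CAN}{(\mu-\nu)I_N}\Big\rceil.$$

Since $N/I_N\ge1/I_1$, rounding up changes only the constant. Thus there is a constant $A'$ such that every $N\geq1$ admits an $m$ with

$$1\le m\le A'N/I_N,\qquad I_m\ge\nu I_N.\tag{16}$$

Applying this twice produces an integer $m'\le A'^2N/(\nu I_N^2)$ with $I_{m'}\ge\nu^2I_N$. For large $N$ we have $m'\le\lceil N/I_N\rceil\le N$, so the ratio in Eq (8) lies in $[\nu^2,1]$. Both $\mu$ and $\nu$ can be taken arbitrarily close to one. ∎

**Proof of Theorem 4(a)**—Suppose that $R_\mu(N)>a>0$ for all large $N$. Fix $\nu\in(\mu,1)$, and put $\ell=\ln(1/\nu)$ and $f(N)=\lfloor aN/I_N\rfloor$.

If $f(N)\ge1$, the conclusion of Eq (4) fails for $m=f(N)$. Its premise must then fail, so $I_{f(N)}/I_N<\mu+2a/I_N$. The same inequality is trivial if $f(N)=0$. Hence there is an $N_*$ such that

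$$f(N)<N,\qquad I_{f(N)}\le\nu I_N,\qquad I_N\ge1\qquad\text{for }N\ge N_*.$$

Start from $N_0=N$ and iterate $N_{j+1}=f(N_j)$ until the first $k$ with $N_k<N_*$. For $j<k$,

$$1\le I_{N_j}\le\nu^jI_N,\qquad N_j+1\le\frac2a\,I_{N_j}\,(N_{j+1}+1).$$

The first bound gives $k\le1+(\ln I_N)/\ell$. Multiplying the second over $j$ gives

$$\ln N\le\ln N_*+k\,|\ln(2/a)|+\sum_{j<k}(\ln I_N-j\ell)\le\frac{(\ln I_N)^2}{2\ell}+O(\ln I_N).$$

Therefore $\liminf\theta_N\ge\ell$. Letting $\nu\downarrow\mu$ proves the contrapositive. ∎

**Proof of Theorem 4(b)**—Suppose that $\limsup R^X_\mu(N)<\infty$. Each term is finite, so the sequence is bounded and Eq (16) holds for any $\nu<\mu$. Iterating it $k$ times gives

$$1\le N\prod_{j<k}\frac{A'}{\nu^jI_N}.$$

With $\ell=\ln(1/\nu)$ and $k=\lfloor(\ln I_N)/\ell\rfloor$, this becomes

$$\ln N\ge k\ln\frac{I_N}{A'}-\frac{k(k-1)}2\ell=\frac{(\ln I_N)^2}{2\ell}+O(\ln I_N).$$

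Therefore $\limsup\theta_N\le\ell$. Letting $\nu\uparrow\mu$ proves the contrapositive. ∎

**Proof of Theorem 4(c)**—For $q>0$ take $m=\lceil NI_N^{-q}\rceil$. Since $\ln I_N\sim\sqrt{2\theta\ln N}$, we have $\ln m\sim\ln N$ and

$$\sqrt{2\theta\ln m}=\sqrt{2\theta\ln N}-\theta q+o(1).$$

Thus $I_m/I_N\to e^{-\theta q}$. For $q<\ln(1/\mu)/\theta$, Eq (4) gives $R_\mu\le(1+o(1))I_N^{1-q}$. For $q>\ln(1/\mu)/\theta$, Eq (7) bounds $R^X_\mu$ from below by a positive multiple of $I_N^{1-q}$. Let $q$ approach the critical value from each side. ∎

## C Sharp constant for logarithmic curves

Because $\Delta_n$ is nonincreasing, for $1\le h\le n$,

$$\frac{I_{n+h}-I_n}h\le\Delta_n\le\frac{I_n-I_{n-h}}h.\tag{17}$$

Take $h=\lceil\varepsilon n\rceil$, let $n\to\infty$, and then let $\varepsilon\to0$. Under the hypothesis of Theorem 5 this gives $\Delta_n\sim d/2n$.

**Upper bound**—Put $\tau=(cN)^{\mu-1}$ and fix $\varepsilon\in(0,1)$. Apply Theorem 1 with

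$$m=\lceil(1+\varepsilon)\tau N\rceil,\qquad M=\lfloor(1-\varepsilon)N\rfloor.$$

We have $m\to\infty$, $m=o(N)$ and $m\Delta_{n+m}\le g_n\le m\Delta_{n+1}$. It follows that $g_M\sim dm/2M$ and $g_N\sim dm/2N$. Hence $\bar g\le g_M\to0$ and

$$\rho\le\frac N{N-M}(g_M-g_N)\sim\frac{1+\varepsilon}{1-\varepsilon}\cdot\frac d2\,\tau.$$

By Eq (3), the relevant information is at least

$$I_m-o(1)=\mu I_N+\tfrac d2\ln(1+\varepsilon)+o(1),$$

which exceeds $\mu I_N$ for large $N$. Letting $\varepsilon\to0$ proves Eq (11).

**Lower bound**—In Gaussian regression $I_N=\frac12\mathbb E\ln\det(\mathbf 1+G)$, which lies between $\frac12\mathbb E\ln\det G$ and $L(N)$. For $N\ge d$, the ratio $\det G/\det\Sigma$ is a product of independent chi-squared variables with $N,\dots,N-d+1$ degrees of freedom. Both bounds therefore equal $\frac d2\ln(cN)+o(1)$, with $c=(\det\Sigma)^{1/d}$.

Now apply Eq (14) with $B=1$ and the same $\tau$. Since $\tau N\to\infty$, we have $L(\tau N)=\mu I_N+o(1)$. Since $G/N\to\Sigma$ almost surely, bounded convergence shows that the expected trace tends to $d$. Any algorithm with $I(T;W\mid X)\ge\mu I_N$ thus satisfies

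$$I(T;Y\mid W,X)\ge\tau\,\big(d/2-o(1)\big).$$

This completes the proof of Theorem 5. ∎

## D Relevance threshold for power-law curves

If $I_N\sim cN^\alpha$, Eq (17) gives $N\Delta_N\sim\alpha I_N$. The first statement of Theorem 6 then follows from Eq (6).

For the second statement we combine parity problems of all sizes. Parity is the standard hard case for learning with limited memory [18]. Posterior replicas, which we use below, have also been applied to memory bounds for Gaussian regression [19].

**Model**—Let $W=(W^k)_{k\ge1}$ have independent blocks, with $W^k$ uniform on $\mathbb F_2^k$. A sample is $(k,a,a\cdot W^k)$. The block $k$ is drawn with probability $p_k=k^{1-2/\alpha}/z$, where $z$ normalizes, and $a$ is uniform on $\mathbb F_2^k$.

Put $\kappa=(N/z)^{\alpha/2}$. The number $j_k$ of samples in block $k$ is binomial, with mean $Np_k=k(\kappa/k)^{2/\alpha}$. If $r_k$ is the rank of the equations in this block, then $I_N=\ln2\sum_k\mathbb Er_k$.

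**Learning curve**—Counting null vectors of a uniform $j\times k$ binary matrix of rank $r$, or of its transpose, gives $\mathbb E\,2^{\min(j,k)-r}\le2$. Its expected rank is therefore within one of $\min(j,k)$.

Also $\mathbb E\min(j_k,k)$ is within $\sqrt k$ of $\min(Np_k,k)$. For $Np_k\le k$ this follows from the variance of $j_k$, and for $Np_k>k$ it follows by monotonicity in $p_k$.

For fixed $A>1$, these errors sum to $o(\kappa^2)$ over $k\le A\kappa$. The other blocks contribute at most $\sum_{k>A\kappa}Np_k=O(\kappa^2A^{2-2/\alpha})$. Letting $N\to\infty$ and then $A\to\infty$, we obtain

$$\frac{I_N}{\kappa^2\ln2}\to\int_0^\infty\min(u,u^{1-2/\alpha})\,du=\frac1{2(1-\alpha)}.$$

Thus $I_N$ is asymptotic to a positive multiple of $N^\alpha$.

**Small blocks**—Fix $\mu>1-\alpha$ and choose $A>1$ with $A^2(1-\alpha)<\mu$. Let $V=(W^k)_{k>A\kappa}$, with prior law $\pi$. The other blocks have total entropy $(A^2(1-\alpha)+o(1))I_N$. Every algorithm therefore satisfies

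$$I(T;W)\le\big(A^2(1-\alpha)+o(1)\big)I_N+I(T;V).\tag{18}$$

**Large blocks**—Fix an integer $q\ge2$. Given $S_N$, draw $V_1,\dots,V_q$ from the posterior of $V$, independently of each other and of $T$. Each pair $(T,V_i)$ has the law of $(T,V)$. Relative entropy with respect to a product measure is superadditive, so

$$q\,I(T;V)\le\mathbb E\,D(P_{V_1\cdots V_q\mid T}\|\pi^{\otimes q})\le I(T;S_N)+\delta_N,\tag{19}$$

where $\delta_N=D(P_{V_1\cdots V_q}\|\pi^{\otimes q})$. We claim that $\delta_N\to0$.

Conditioning on the counts $(j_k)$ can only increase this divergence on average, and it makes the blocks independent. Consider block $k$ with count $j$. The first replica is uniform and independent of its $q-1$ differences from the others. Given the design, these differences are independent and uniform in its kernel, which has dimension at least $k-j$.

A fixed linearly independent tuple of differences lies in the kernel with probability $2^{-j(q-1)}$. Its probability of being drawn is therefore at most $2^{-k(q-1)}$, its probability under the uniform law. The log likelihood ratio is thus nonpositive on linearly independent tuples, and it is always at most $qk$. A union bound over linear combinations shows that the differences are dependent with probability at most $2^{q+j-k}$. Hence

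$$\delta_N\le\sum_{k>A\kappa}qk\;\mathbb E\min(1,2^{q+j_k-k}).$$

In this sum $\mathbb Ej_k\le(1-2\eta)k$, where $2\eta=1-A^{-2/\alpha}>0$. The Chernoff bound gives $\mathbb P(j_k>(1-\eta)k)\le e^{-c'k}$, with $c'>0$ depending only on $\eta$. Therefore

$$\delta_N\le\sum_{k>A\kappa}qk\,\big(e^{-c'k}+2^{q-\eta k}\big)\to0.$$

Finally, $I(T;S_N)\le I(T;S_N\mid W)+I_N$. Equations (18) and (19) now give

$$\liminf_{N\to\infty}\frac{R_\mu(N)}{I_N}\ge q\big(\mu-A^2(1-\alpha)\big)-1.$$

Since $q$ is arbitrary, the ratio diverges. This completes the proof of Theorem 6. ∎
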